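\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newenvironment{problem}{\par\noindent\textbf{Problem.}\ }{\par}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill\rule{1.5mm}{1.5mm}\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kie}{\mathcal{K}_\infty^e}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dist}{\mathbf{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\begin{frontmatter}

\title{Safety Under State Uncertainty of Unknown Size:\\ Sharp Trade-offs for Barrier Functions with Compact Superlevel Sets}
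\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Robust Control Barrier Function (R-CBF) preserves a safe set under small estimation errors, and an inflated set under somewhat larger ones, without using the error bound $\delta$. It gives no indication of how far these guarantees are from the best possible. This paper determines what can be guaranteed for control affine systems with a convex input set and a barrier function with compact superlevel sets. We consider guarantees of barrier type: every superlevel set between the inflated set and the edge of the operating region is forward invariant with some disturbance margin. For every $\theta\in(0,1)$ we construct one smooth feedback, independent of $\delta$, whose error threshold is $\theta$ times the best threshold of any causal controller. Beyond this threshold, and within the operating region, it stabilizes the smallest superlevel set containing the $2\delta$-neighborhood of the best set available to a controller tuned to the bound $\delta/\theta$. The factor $2$ can be replaced by any number above $2/(2-\theta)$ and, in general, by none below it. We also exhibit systems on which the R-CBF threshold, however tuned, is an arbitrarily small fraction of ours.
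\end{abstract}

\end{frontmatter}

\section{Introduction}

A safety-critical controller must keep the state of a system inside a prescribed set, and Control Barrier Functions (CBFs) \cite{cbf} reduce this task to one inequality on the input. The inequality involves the true state, whereas the controller usually receives an estimate. Disturbances acting on the input can be dominated by adding a margin to the inequality \cite{jankovic,issf}. Estimation errors are more delicate, since a higher gain also amplifies them. Even a globally stabilizable system may admit no continuous static feedback that tolerates them globally \cite{freeman,fah}.

Work on CBFs under bounded estimation errors can be divided according to whether the error bound is known.

When it is known, one may exploit the properties of an observer \cite{agrawal,vanwijk}, or tighten the CBF inequality as in Measurement-Robust CBFs \cite{mrcbf} and their learning-based successors \cite{rober}. Tan et al.\ \cite{duality} impose the inequality at every state consistent with the estimate and solve the resulting program by duality. This program may be infeasible, which is addressed in \cite{recursive}, for a class of single-input systems, by passing to a subset of the safe set. All these designs are tied to the error bound supplied to them.

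The second line of work does not use the bound. Nanayakkara, Ames and Tabuada \cite[Theorem~2]{rcbf} prove that a continuous feedback satisfying their Robust CBF (R-CBF) inequality has two thresholds $\epsilon_1<\epsilon_2$. The safe set is asymptotically stable for errors up to $\epsilon_1$, and an inflated set is asymptotically stable for errors up to $\epsilon_2$. The thresholds come from the modulus of continuity of the chosen feedback, and are not compared with what other controllers could do. The gains are adapted online in \cite{adaptive}, at the cost of using the error bound again, and \cite{duality} notes that it is unclear how to choose them optimally.

We keep the setting of \cite{rcbf}: the feedback is static, the estimator is arbitrary, and the error bound $\delta$ is unknown. We assume that the input set is convex and that the superlevel sets of the CBF in the operating region are compact. We compare with all causal controllers that offer a guarantee of barrier type, meaning that each superlevel set from the inflated one outward is forward invariant with some disturbance margin. The proof in \cite{rcbf} provides guarantees of this type. In this setting we show that: 1) the optimal threshold $\epsilon^\star$ and the optimal inflation for known $\delta$ are determined by sets of at most $m+1$ states having no common safe input, where $m$ is the number of inputs; 2) for each $\theta\in(0,1)$, one smooth feedback has threshold $\theta\epsilon^\star$ and, at every larger $\delta$, stabilizes the smallest superlevel set containing the $\kappa\delta$-neighborhood of the optimal set for the bound $\delta/\theta$, as long as this set lies in the operating region; 3) this holds for $\kappa>2/(2-\theta)$ and fails in general for $\kappa<2/(2-\theta)$.

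The main contributions of this paper are the second and third of these statements. We also characterize when such guarantees can be given for errors of every size, so that $\epsilon_2$ disappears. For one input and a compact operating region, we show that one feedback matches, up to an arbitrarily small extra inflation and any factor above $3/2$ in $\delta$, every controller that has a positive threshold. The number $3/2$ is sharp, and with two inputs no factor suffices in general.

Several ideas are borrowed. Asking for one input that serves all indistinguishable states is standard in output feedback invariance \cite{dorea,artsteinrakovic}, and the convex hull of the CBF coefficients is used in \cite{duality}. Gluing inputs by a partition of unity goes back to \cite{artstein}. Letting a guarantee degrade with the size of the uncertainty is the idea of \cite{bental}. Competing with all uncertainty levels at once is in the spirit of Lepskii's method \cite{lepskii}, recently carried over to static robust optimization in \cite{garo}.

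Section \ref{sct:prelims} fixes the setting and recalls the R-CBF guarantee. Section \ref{sct:main} contains the main result, its extensions, and the examples that establish sharpness. Section \ref{sct:comparison} shows that the gain over R-CBFs can be arbitrarily large.

\section{Preliminaries and Background} \label{sct:prelims}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $B_\delta(y)$ for the closed ball with center $y$ and radius $\delta$, and $\dist(x,C)$ for the distance from $x$ to a set $C$. For a non-empty finite set $F$, $\rad F$ is the radius of the smallest closed ball containing $F$. We let $\sat(s)=\max\{-1,\min\{1,s\}\}$, and smooth means $C^\infty$. The comparison classes $\K$, $\Kie$ and $\KL$ have their usual meaning \cite{rcbf}.

\subsection{Background}

The plant is:
\begin{equation}
\dot x=f(x)+g(x)u, \label{eq:sys}
\end{equation}
with $x\in\R^n$, $u\in\U\subseteq\R^m$, and $f$, $g$ locally Lipschitz. A \emph{controller} is any causal map sending each measurable, locally bounded estimate $\hat x:\R_{\ge0}\to\R^n$ to a measurable, locally bounded input $u:\R_{\ge0}\to\U$. It may thus have memory, depend on time, or be discontinuous. A \emph{feedback} is a controller of the form $u(t)=k(\hat x(t))$ with $k:\R^n\to\U$ continuous.

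Given a controller, a \emph{$(\delta,\bar w)$-trajectory} is an absolutely continuous curve $x$ on an interval $[0,T]$ which, for some estimate $\hat x$, the resulting input $u$, and some measurable $w$, satisfies on this interval:
\begin{equation}
\begin{gathered}
\dot x=f(x)+g(x)u+w\quad\text{a.e.},\\
\Vert x-\hat x\Vert\le\delta,\qquad \Vert w\Vert\le\bar w .
\end{gathered}
\end{equation}

\begin{definition}
A compact set $C$ is forward invariant at error level $\delta$ if no $(\delta,0)$-trajectory starting in $C$ leaves $C$. It is robustly forward invariant if the same holds for $(\delta,\bar w)$-trajectories with some $\bar w>0$. It is asymptotically stable at error level $\delta$, with a region of attraction containing $\mathcal D$, if for some $\omega\in\KL$ all $(\delta,0)$-trajectories starting in $\mathcal D$ satisfy:
\begin{equation*}
\dist(x(t),C)\le\omega(\dist(x(0),C),t).
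\end{equation*}
\end{definition}

\subsection{Control Barrier Functions}

Let $h:\R^n\to\R$ be continuously differentiable. We call $v=-h$ the violation, and write:
\begin{gather*}
S_c=\{x\in\R^n: v(x)\le c\},\\
\dot h(x,u)=L_fh(x)+L_gh(x)u,
\end{gather*}
where $L_fh$ and $L_gh$ are the Lie derivatives of $h$. The safe set is $S=S_0$. We fix an operating region $S_\beta$ with $\beta\in[0,\infty]$, where $S_\infty=\R^n$, and let:
\begin{equation*}
I=[0,\beta]\cap\R,\qquad A=\{x\in\R^n: v(x)\in I\}.
\end{equation*}
The following is assumed throughout the paper.

\begin{assumption} \label{ass:main}
The set $\U$ is convex, $S$ is non-empty, and $S_c$ is compact for every $c\in I$. For every $x\in A$ there is $u\in\U$ with $\dot h(x,u)>0$.
\end{assumption}

The last requirement implies $\nabla h\neq0$ on $A$. It holds whenever $h$ is a CBF in the sense of \cite{rcbf}, i.e., $\sup_{u\in\U}\dot h(x,u)+\alpha(h(x))>0$ for some $\alpha\in\Kie$ and all $x$.

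The R-CBF inequality of \cite{rcbf} for a feedback $k$ reads:
\begin{equation}
\dot h(x,k(x))+\alpha(h(x))\ge\rho(\Vert L_gh(x)\Vert),\quad\forall x, \label{eq:rcbf}
\end{equation}
where $\rho$ is continuous and superlinear, $\rho(0)=0$, and $\varepsilon=\inf_{s>0}\rho(s)/s>0$. For $\beta<\infty$, let:
\begin{equation*}
\sigma(\delta)=\max\{\Vert k(y)-k(x)\Vert: x\in S_\beta,\ y\in B_\delta(x)\}.
\end{equation*}
The threshold $\epsilon_1$ in \cite[Theorem~2]{rcbf} is the point where a class $\K$ upper bound on $\sigma$ reaches $\varepsilon$. In particular:
\begin{equation}
\sigma(\epsilon_1)\le\varepsilon. \label{eq:cert}
\end{equation}

\section{Main Result} \label{sct:main}

To compare controllers, we need a notion of guarantee that does not refer to any particular design.

\begin{definition} \label{def:achieve}
Let $\delta\ge0$ and $c\in I$. A controller achieves $(\delta,c)$ if, for every $c'\in I$ with $c'\ge c$, the set $S_{c'}$ is robustly forward invariant at error level $\delta$.
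\end{definition}

The disturbance margin may be arbitrarily small and may depend on $c'$. The property persists when $\delta$ is decreased or $c$ is increased within $I$. For a feedback it implies the stability property asserted in \cite{rcbf}, as we now show.

\begin{lemma} \label{lem:feedback}
A feedback $k$ achieves $(\delta,c)$ if and only if:
\begin{equation}
\dot h(x,k(y))>0 \label{eq:strict}
\end{equation}
for all $x\in A$ with $v(x)\ge c$ and all $y\in B_\delta(x)$. In this case $S_c$ is asymptotically stable at error level $\delta$ with a region of attraction containing $S_\beta$, and is reached from $S_\beta$ in finite time.
\end{lemma}
\begin{proof}
Suppose \eqref{eq:strict} fails at $(x_0,y)$, and let $\bar w>0$. Take $\hat x=x+y-x_0$ and $w=-\bar w\nabla h(x_0)/\Vert\nabla h(x_0)\Vert$. By Peano's theorem there is a continuously differentiable solution from $x_0$. Along it $v$ has a positive derivative at $t=0$, so $S_{v(x_0)}$ is not robustly forward invariant.

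Conversely, assume \eqref{eq:strict}. For $b\in I$ with $b\ge c$, let $2\mu(b)>0$ be the minimum of $\dot h(x,k(y))$ over the compact set given by $c\le v(x)\le b$ and $y\in B_\delta(x)$. By continuity, there are $\bar w>0$ and an open neighborhood of $\{c\le v\le b\}$ in which $\dot v\le-\mu(b)$ a.e.\ along all $(\delta,\bar w)$-trajectories. Hence $v$ cannot cross any level in $[c,b]$ upward. Since $b$ is arbitrary, $k$ achieves $(\delta,c)$. Moreover, trajectories from $S_b$ lie in $S_c$ for $t\ge(b-c)/\mu(b)$.

For $s\ge0$ define:
\begin{align*}
b(s)&=\max\{v(x): x\in S_\beta,\ \dist(x,S_c)\le s\},\\
\psi(s)&=\max\{\dist(x,S_c): x\in S_{b(s)}\},
\end{align*}
and $T(s)=(b(s)-c)/\mu(b(s))$. With $s=\dist(x(0),S_c)$, the preceding paragraph gives:
\begin{equation*}
\dist(x(t),S_c)\le\psi(s)e^{T(s)}e^{-t}.
\end{equation*}
By compactness, $b(s)\to c$ and $\psi(s)\to0$ as $s\to0$. Thus $\psi e^{T}$ is non-decreasing and tends to $0$ at $0$, so it has a class $\K$ upper bound.
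\end{proof}

\begin{remark} \label{rem:rcbf}
Up to endpoints, the guarantees of \cite[Theorem~2]{rcbf} are of this type. For $x\in A$ and $y\in B_\delta(x)$, \eqref{eq:rcbf} gives:
\begin{equation*}
\dot h(x,k(y))\ge(\varepsilon-\sigma(\delta))\Vert L_gh(x)\Vert .
\end{equation*}
Where $L_gh(x)=0$, Assumption \ref{ass:main} gives \eqref{eq:strict} directly. So $k$ achieves $(\delta,0)$ for all $\delta<\epsilon_1$. For larger $\delta$, the proof in \cite{rcbf} shows $\dot h\ge\alpha(-c)-\alpha(h)$ on $S_\beta$, where $S_c$ is the inflated set. So $k$ achieves $(\delta,c')$ for all $c'\in I$ with $c'>c$.
\end{remark}

\begin{problem}
Design one feedback, without knowledge of $\delta$, whose guarantee at every error level is close to the best guarantee achieved by any controller designed for that level.
\end{problem}

What limits every controller is the presence of nearby states that call for incompatible inputs.

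\begin{definition}
A conflict is a non-empty set $F\subseteq A$ of at most $m+1$ points such that no $u\in\U$ satisfies $\dot h(x,u)>0$ for all $x\in F$. With $F$ ranging over all conflicts, we define:
\begin{align}
\epsilon^\star&=\inf_F\ \rad F, \\
\xi^\star(\delta)&=\sup\Big\{\min_{x\in F}v(x): \rad F<\delta\Big\}, \label{eq:xistar}
\end{align}
where $\inf\emptyset=\infty$ and $\sup\emptyset=0$.
\end{definition}

\begin{remark} \label{rem:positive}
By Assumption \ref{ass:main}, the open sets $\{x:\dot h(x,u)>0\}$, $u\in\U$, cover $A$, and none of them contains a conflict. By the Lebesgue number lemma, the radii of the conflicts in a given compact set have a positive lower bound. In particular, $\epsilon^\star>0$ when $\beta<\infty$.
\end{remark}

In Section \ref{sct:achievable} we show that conflicts decide which guarantees can hold simultaneously. In Section \ref{sct:unknown} we use this to solve the Problem.

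\subsection{Achievable Guarantees} \label{sct:achievable}

We begin with a Helly-type fact, which explains the number $m+1$.

\begin{lemma} \label{lem:helly}
Let $X\subseteq A$ be non-empty and compact, and suppose no $u\in\U$ satisfies $\dot h(\cdot,u)>0$ on $X$. Then there are at most $m+1$ points $x_i\in X$, and weights $\lambda_i>0$ summing to one, such that:
\begin{equation}
\textstyle\sum_i\lambda_i\dot h(x_i,u)\le0,\quad\forall u\in\U. \label{eq:weights}
\end{equation}
In particular, $X$ contains a conflict.
\end{lemma}
\begin{proof}
Let $Q\subset\R^{m+1}$ be the image of $X$ under $(L_fh,L_gh)$, and let $C$ be its convex hull, which is compact. Sion's minimax theorem \cite{sion} applies to a continuous function, affine in each argument, on a product of two convex sets of which one is compact. It gives:
\begin{equation*}
\min_{(a,b)\in C}\,\sup_{u\in\U}\,(a+bu)=\sup_{u\in\U}\,\min_{(a,b)\in C}(a+bu)\le0.
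\end{equation*}
So some $(a,b)\in C$ satisfies $a+bu\le0$ on $\U$. Decreasing $a$ as far as $C$ allows preserves this and places $(a,b)$ on a supporting hyperplane $H$ of $C$. Then $(a,b)$ lies in the convex hull of $Q\cap H$. As $H$ has dimension $m$, Carath\'eodory's theorem yields \eqref{eq:weights}.
\end{proof}

The next lemma is the source of our lower bounds for general controllers.

\begin{lemma} \label{lem:obstruction}
Let $F$ be a conflict and $y\in\R^n$. No controller achieves, for every $x\in F$, a pair $(\delta_x,v(x))$ with $\delta_x>\Vert x-y\Vert$.
\end{lemma}
\begin{proof}
Suppose one does. Apply Lemma \ref{lem:helly} to $F$, and let $\bar w>0$ be a disturbance margin valid for each of the finitely many sets $S_{v(x_i)}$ at its error level $\delta_{x_i}$. Let $u(\cdot)$ be the response of the controller to $\hat x\equiv y$. Let $z_i$ solve $\dot z_i=f(z_i)+g(z_i)u+w_i$ with $z_i(0)=x_i$, where $w_i=-\bar w\nabla h(x_i)/\Vert\nabla h(x_i)\Vert$.

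On a short interval each $z_i$ is a $(\delta_{x_i},\bar w)$-trajectory, and hence $h(z_i(t))\ge h(x_i)$. On the other hand, $u$ is bounded near $t=0$, so for almost all small $t$:
\begin{align*}
\frac{d}{dt}\sum_i\lambda_ih(z_i(t))&=\sum_i\lambda_i\dot h(x_i,u(t))\\
&\quad-\bar w\sum_i\lambda_i\Vert\nabla h(x_i)\Vert+o(1).
\end{align*}
By \eqref{eq:weights} this is negative for small $t$, a contradiction.
\end{proof}

A \emph{profile} is a non-decreasing, left-continuous function $\xi:\R_{\ge0}\to[0,\infty]$. A controller \emph{achieves} $\xi$ if it achieves $(\delta,\xi(\delta))$ whenever $\xi(\delta)\in I$. Given an estimate $y$, the states that $\xi$ asks us to protect are:
\begin{equation*}
X_\xi(y)=\{x\in A:\ \xi(\Vert x-y\Vert)\le v(x)\}.
\end{equation*}
Indeed, by Lemma \ref{lem:feedback}, a feedback achieves $\xi$ if and only if:
\begin{equation}
\dot h(x,k(y))>0,\quad\forall y\in\R^n,\ \forall x\in X_\xi(y). \label{eq:profile}
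\end{equation}
No error bound appears in this condition. We call $X_\xi$ \emph{locally bounded} if the union of $X_\xi(y)$ over any bounded set of $y$ is bounded. This is automatic when $\beta<\infty$.

\begin{theorem} \label{thm:char}
Let Assumption \ref{ass:main} hold and let $\xi$ be a profile. Then:
\begin{enumerate}
\item if $X_\xi$ is locally bounded, some feedback achieves $\xi$ if and only if no set $X_\xi(y)$ contains a conflict. The feedback can then be chosen smooth.
\item if $\beta<\infty$, $\xi$ vanishes near $0$, and some controller achieves $\xi$, then for every $\lambda>1$ a smooth feedback achieves $\delta\mapsto\xi(\lambda\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first claim, necessity follows from \eqref{eq:profile}. For sufficiency, note that $\xi$ is lower semicontinuous, so the set $\{(x,y):x\in X_\xi(y)\}$ is closed. Each $X_\xi(y_0)$ is therefore compact, and by Lemma \ref{lem:helly} some $u_0\in\U$ satisfies $\dot h(\cdot,u_0)>0$ on it.

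The same input works on $X_\xi(y)$ for all $y$ in an open neighborhood of $y_0$. Otherwise there are $y_j\to y_0$ and $x_j\in X_\xi(y_j)$ with $\dot h(x_j,u_0)\le0$. The $x_j$ are bounded, and any limit point $x$ satisfies $x\in X_\xi(y_0)$ and $\dot h(x,u_0)\le0$, which is impossible.

Take a smooth, locally finite partition of unity $\{\varphi_j\}$ subordinate to these neighborhoods, with corresponding inputs $u_j$, and set:
\begin{equation}
k(y)=\textstyle\sum_j\varphi_j(y)u_j. \label{eq:glue}
\end{equation}
Since $\U$ is convex and $\dot h$ is affine in $u$, the map $k$ takes values in $\U$ and satisfies \eqref{eq:profile}.

For the second claim, suppose $X_{\xi(\lambda\,\cdot)}(y)$ contains a conflict $F$. For $x\in F$ let $\delta_x=\lambda\Vert x-y\Vert$ if $x\ne y$. If $x=y$, choose $\delta_x>0$ with $\xi(\delta_x)=0$. The given controller achieves every $(\delta_x,v(x))$, contradicting Lemma \ref{lem:obstruction}. Thus the first claim applies.
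\end{proof}

The case of a known error bound follows, and identifies $\epsilon^\star$ and $\xi^\star$ as the optimal threshold and inflation.

\begin{corollary} \label{crl:known}
Let Assumption \ref{ass:main} hold, $\delta\ge0$ and $c\in I$. Then:
\begin{enumerate}
\item a smooth feedback achieves $(\delta,0)$ if $\delta<\epsilon^\star$, and no controller does if $\delta>\epsilon^\star$.
\item a smooth feedback achieves $(\delta,c)$ if $c>\xi^\star(\delta')$ for some $\delta'>\delta$, and no controller does if $c<\xi^\star(\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Set $c=0$ in the first claim. For the positive statements, apply Theorem \ref{thm:char} to the profile equal to $c$ on $[0,\delta]$ and to $\infty$ afterwards. A conflict in $X_\xi(y)$ would satisfy $\rad F\le\delta$ and $\min_Fv\ge c$, which the hypotheses exclude. For the negative statements, there is a conflict with $\rad F<\delta$ and $\min_Fv\ge c$. Apply Lemma \ref{lem:obstruction} with $y$ the center of its smallest enclosing ball.
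\end{proof}

\begin{remark}
For $\beta=0$, achieving $(\delta,0)$ just means that $S$ is robustly forward invariant. The critical error level for this property, over all causal controllers, is thus the infimum of the radii of the conflicts on the boundary of $S$.
\end{remark}

\subsection{Errors of Unknown Size} \label{sct:unknown}

The feedbacks in Corollary \ref{crl:known} change with $\delta$, and in general they cannot be merged. One estimate may come from a nearby state that must be protected under small errors, or from a distant state that must be protected under large errors, and these two states may be in conflict. Our main result shows that enlarging the optimal set by a distance proportional to $\delta$ removes all such conflicts at once.

\begin{theorem} \label{thm:main}
Let Assumption \ref{ass:main} hold. Let $\theta\in(0,1)$ and $\kappa\in(1,2]$ satisfy:
\begin{equation}
\frac{\theta}{2}+\frac1\kappa<1, \label{eq:tradeoff}
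\end{equation}
and let $\epsilon_1\in\R_{>0}$ with $\epsilon_1\le\theta\epsilon^\star$. Define $\xi(\delta)=0$ for $\delta\le\epsilon_1$, and for $\delta>\epsilon_1$:
\begin{equation}
\xi(\delta)=\sup\{v(x):\dist(x,S_{\xi^\star(\delta/\theta)})<\kappa\delta\}. \label{eq:xi}
\end{equation}
Then one smooth feedback $k:\R^n\to\U$ achieves $\xi$. In particular, for \eqref{eq:sys} with $u=k(\hat x)$ at error level $\delta$:
\begin{enumerate}
\item if $\delta\le\epsilon_1$, the set $S$ is forward invariant and asymptotically stable, with a region of attraction containing $S_\beta$.
\item if $\delta>\epsilon_1$ and $\xi(\delta)\in I$, the same holds for $S_{\xi(\delta)}$.
\item if $\Vert\nabla h\Vert\le L$ on $A$, some controller achieves $(\delta/\theta,c)$, and $c+\kappa L\delta\le\beta$, then $k$ achieves $(\delta,c+\kappa L\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first check that $\xi$ is a profile. It is clearly non-negative and non-decreasing. The function $\xi^\star$ is left-continuous because the inequality in \eqref{eq:xistar} is strict. Let $\delta>\epsilon_1$ and $c=\xi^\star(\delta/\theta)$, and let $x$ satisfy $\Vert x-z\Vert<\kappa\delta$ for some $z\in S_c$. Since $\nabla h\ne0$ on $A$, we may move $z$ slightly so that $v(z)<c$. For all $\delta'<\delta$ close to $\delta$ we then have $z\in S_{\xi^\star(\delta'/\theta)}$ and $\Vert x-z\Vert<\kappa\delta'$, so $\xi(\delta')\ge v(x)$. This proves left-continuity.

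Next, let $x\in X_\xi(y)$ and $r=\Vert x-y\Vert$. We claim that:
\begin{equation}
r>\epsilon_1\implies\dist(x,S_{\xi^\star(r/\theta)})\ge\kappa r. \label{eq:far}
\end{equation}
Otherwise $x$ belongs to the open set over which the supremum $\xi(r)$ is taken. As $\nabla h(x)\ne0$, this gives $v(x)<\xi(r)$, contradicting $x\in X_\xi(y)$.

Fix $z_0\in S$. If $r>\epsilon_1$, then \eqref{eq:far} yields $\kappa r\le\Vert x-z_0\Vert\le r+\Vert y-z_0\Vert$. In all cases, therefore:
\begin{equation*}
r\le\max\Big\{\epsilon_1,\frac{\Vert y-z_0\Vert}{\kappa-1}\Big\},
\end{equation*}
and $X_\xi$ is locally bounded.

Now suppose that $X_\xi(y)$ contains a conflict $F$, and translate coordinates so that $y=0$. Let $R=\rad F$, so that $\theta R\ge\theta\epsilon^\star\ge\epsilon_1>0$, and let $z$ minimize $v$ on $F$. If $x\in F$ and $\Vert x\Vert>\theta R$, then $R<\Vert x\Vert/\theta$, and \eqref{eq:xistar} gives $z\in S_{\xi^\star(\Vert x\Vert/\theta)}$. By \eqref{eq:far}, every $x\in F$ thus satisfies:
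\begin{equation}
\Vert x\Vert\le\theta R\quad\text{or}\quad\Vert x-z\Vert\ge\kappa\Vert x\Vert. \label{eq:dichotomy}
\end{equation}
For $x=z$, either alternative gives $\Vert z\Vert\le\theta R$.

We show that \eqref{eq:dichotomy} confines $F$ to a ball of radius less than $R$. Define:
\begin{equation*}
a=\frac{2-\kappa}{2(\kappa-1)},\quad b=\frac1{\kappa^2-1},\quad \gamma=\frac{\kappa}{2(\kappa-1)}.
\end{equation*}
Since $1<\kappa\le2$, we have $0\le(2-\kappa)(\kappa+1)\le2$, that is, $0\le a\le b$. Direct computation also gives:
\begin{equation*}
1+a=\gamma=(\kappa+1)b-a.
\end{equation*}
Under the first alternative in \eqref{eq:dichotomy}:
\begin{equation*}
\Vert x+az\Vert\le(1+a)\theta R=\gamma\theta R.
\end{equation*}
The second alternative describes a ball of Apollonius. Squaring it and completing the square turns it into $\Vert x+bz\Vert\le\kappa b\Vert z\Vert$, and so:
\begin{equation*}
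\Vert x+az\Vert\le\kappa b\Vert z\Vert+(b-a)\Vert z\Vert\le\gamma\theta R.
\end{equation*}
Hence $F\subseteq B_{\gamma\theta R}(-az)$. But \eqref{eq:tradeoff} is equivalent to $\gamma\theta<1$, which contradicts $\rad F=R>0$.

By Theorem \ref{thm:char}, a smooth feedback achieves $\xi$, and Lemma \ref{lem:feedback} gives the first two claims.

For the third, it suffices to show $\xi(\delta)\le c+\kappa L\delta$ when $\delta>\epsilon_1$. Corollary \ref{crl:known} gives $\xi^\star(\delta/\theta)\le c$. A segment from $S_c$ to a point with $v>c+\kappa L\delta$ contains a subsegment on which $v$ passes from $c$ to $c+\kappa L\delta$ while staying between these values. This subsegment lies in $A$, so its length is at least $\kappa\delta$. No such point therefore enters the supremum \eqref{eq:xi}.
\end{proof}

The choice $\kappa=2$ is allowed for every $\theta\in(0,1)$. The threshold can thus be placed anywhere below $\epsilon^\star$, which no controller can exceed. At all larger error levels, the same feedback loses at most the factor $\theta$ in $\delta$ and the amount $2L\delta$ in inflation, within the operating region. Accepting a smaller threshold reduces the second loss according to \eqref{eq:tradeoff}.

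\begin{remark}
The comparison is with controllers that meet Definition \ref{def:achieve} for the given $h$. It does not cover designs that let the violation grow outside the inflated set before it decays, or that protect only a subset of $S$, as in \cite{recursive}. Also, a particular controller may outperform $k$ at a particular $\delta$. Theorem \ref{thm:sharp} below shows that this cannot be avoided.
\end{remark}

\subsection{Extensions}

The guarantee in \cite[Theorem~2]{rcbf} stops at $\epsilon_2$, and its global version \cite[Corollary~1]{rcbf} assumes a globally Lipschitz feedback satisfying \eqref{eq:rcbf}. Since Theorem \ref{thm:main} allows $\beta=\infty$, we obtain a condition that is both necessary and sufficient.

\begin{corollary} \label{crl:global}
Let Assumption \ref{ass:main} hold with $\beta=\infty$. The following are equivalent:
\begin{enumerate}
\item for each $\delta$, some controller achieves $(\delta,c)$ for some $c$.
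\item $\xi^\star(\delta)<\infty$ for each $\delta$.
\item one smooth feedback achieves a finite-valued profile $\xi$ that vanishes near $0$.
\end{enumerate}
The last feedback makes $S_{\xi(\delta)}$ globally asymptotically stable at every error level $\delta$.
\end{corollary}
\begin{proof}
The third statement implies the first, which implies the second by Corollary \ref{crl:known}. Assume the second. All conflicts of radius less than $1$ lie within distance $2$ of the compact set $S_{\xi^\star(1)}$, so $\epsilon^\star>0$ by Remark \ref{rem:positive}. Theorem \ref{thm:main} then applies, and the supremum \eqref{eq:xi} is over a bounded set.
\end{proof}

With a single input, the term $\kappa L\delta$ can be made arbitrarily small, at the cost of a constant factor in $\delta$. For this we compete only with controllers that protect $S$ itself under small errors, as all R-CBF feedbacks do by Remark \ref{rem:rcbf}.

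\begin{definition}
A controller is nominally safe if it achieves $(\delta_0,0)$ for some $\delta_0>0$. A feedback is $(\kappa,\eta)$-competitive if, whenever some nominally safe controller achieves a pair $(\kappa\delta,c)$, the feedback achieves $(\delta,\min\{c+\eta,\beta\})$.
\end{definition}

\begin{theorem} \label{thm:single}
Let Assumption \ref{ass:main} hold with $m=1$ and $\beta<\infty$. Let $\theta\in(0,1)$ and $\kappa>3/2$ satisfy \eqref{eq:tradeoff}, and let $\eta,\epsilon_1\in\R_{>0}$ with $\epsilon_1\le\theta\epsilon^\star$. Then there is a smooth $(\kappa,\eta)$-competitive feedback that achieves $(\epsilon_1,0)$.
\end{theorem}
\begin{proof}
For $s\ge0$, let $C(s)$ be the set of $c\in I$ such that some nominally safe controller achieves $(s,c)$. Let $p(s)=\min\{\inf C(s)+\eta,\beta\}$ if $C(s)\ne\emptyset$, and $p(s)=\infty$ otherwise. Then $p$ is non-decreasing, and $p(s)\in C(s)$ whenever $p(s)$ is finite. Define a profile by $\xi(\delta)=0$ for $\delta\le\epsilon_1$, and otherwise by:
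\begin{equation*}
\xi(\delta)=\sup_{s<\kappa\delta}p(s).
\end{equation*}
Since $\xi(\delta)\le p(\kappa\delta)$, any feedback achieving $\xi$ has the required properties.

Suppose $X_\xi(y)$ contains a conflict. As $m=1$, it consists of two points $x_1,x_2$, which we order so that $v(x_1)\le v(x_2)$. Let $D=\Vert x_1-x_2\Vert$ and $r_i=\Vert x_i-y\Vert$, and note that $\epsilon_1\le\theta D/2$. If $r_i>\epsilon_1$, then for every $s<\kappa r_i$ we have $p(s)\le v(x_i)$, so a nominally safe controller achieves $(s,v(x_i))$.

For $i=1$, this controller also achieves $(s,v(x_2))$, and Lemma \ref{lem:obstruction} at the midpoint of $x_1,x_2$ gives $s\le D/2$. For $i=2$, it also achieves $(\delta_0,v(x_1))$ for some $\delta_0>0$, and Lemma \ref{lem:obstruction} at the point $x_1$ gives $s\le D$. Therefore:
\begin{equation*}
\frac{r_1}{D}\le\max\Big\{\frac\theta2,\frac1{2\kappa}\Big\},\qquad \frac{r_2}{D}\le\max\Big\{\frac\theta2,\frac1\kappa\Big\}.
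\end{equation*}
Adding these and using the triangle inequality, we get:
\begin{equation*}
1\le\frac{r_1+r_2}{D}\le\max\Big\{\theta,\ \frac\theta2+\frac1\kappa,\ \frac3{2\kappa}\Big\}<1.
\end{equation*}
So there is no such conflict, and Theorem \ref{thm:char} applies.
\end{proof}

Finally, on a compact operating region these guarantees can be enforced by a safety filter, in the form of a Quadratic Program (QP) with finitely many linear constraints.

\begin{proposition}
Let Assumption \ref{ass:main} hold with $\beta<\infty$. Let $\xi$ be a profile achieved by some feedback, with $\xi(\delta)>\beta$ for large $\delta$. Then there are a polytope $P\subseteq\U$, constants $\mu,\Lambda>0$ and finitely many pairs $(x_i,r_i)$ such that, for every locally Lipschitz $k_d:\R^n\to\R^m$, the QP:
\begin{align}
k(y)=\ &\argmin_{u\in P}\ \Vert u-k_d(y)\Vert^2\quad\text{s.t., for all } i, \label{eq:qp}\\
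&\dot h(x_i,u)\ge\mu-\Lambda\max\{0,\Vert y-x_i\Vert-r_i\},\nonumber
\end{align}
is feasible for all $y$ and defines a locally Lipschitz feedback that achieves $\xi$.
\end{proposition}
\begin{proof}
Let $k_0$ be the feedback \eqref{eq:glue} for $\xi$. The set $G=\{(x,r)\in A\times\R_{\ge0}:\xi(r)\le v(x)\}$ is compact. By \eqref{eq:profile} and continuity, there are $\mu,\tau_0>0$ such that $\dot h(x,k_0(y))\ge\mu$ whenever $(x,r)\in G$ and $\Vert y-x\Vert\le r+3\tau_0$. These $y$ form a bounded set, so by local finiteness of \eqref{eq:glue} the values $k_0(y)$ lie in a non-empty polytope $P\subseteq\U$.

Choose $\tau\in(0,\tau_0]$ such that $|\dot h(x,u)-\dot h(x',u)|<\mu$ for $u\in P$ and $x,x'\in A$ with $\Vert x-x'\Vert\le\tau$. Choose $\Lambda>0$ such that $\dot h\ge\mu-\Lambda\tau$ on $A\times P$. Let $\{(x_i,s_i)\}\subseteq G$ be a finite $\tau$-net of $G$, and set $r_i=s_i+2\tau$.

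If $\Vert y-x_i\Vert\ge r_i+\tau$, constraint $i$ holds on all of $P$. If not, $k_0(y)$ belongs to $P$ and satisfies it. Hence the QP is feasible. The projection of a point onto a non-empty polyhedron with a fixed constraint matrix is Lipschitz in the point and in the right-hand side \cite{yen}, so $k$ is locally Lipschitz.

If $x\in X_\xi(y)$, then $(x,\Vert x-y\Vert)\in G$ is within $\tau$ of some $(x_i,s_i)$, and thus $\Vert y-x_i\Vert\le r_i$. It follows that $\dot h(x_i,k(y))\ge\mu$ and $\dot h(x,k(y))>0$, which is \eqref{eq:profile}.
\end{proof}

The profile of Theorem \ref{thm:main} exceeds $\beta$ for large $\delta$, and any other profile can be set to $\infty$ beyond an arbitrarily large error level. The number of constraints in this construction may grow exponentially with $n$.

\subsection{Examples and Sharpness}

We now show that the constants above cannot be improved. Only the cases of equality are left undecided.

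\begin{theorem} \label{thm:sharp}
Let $\theta\in(0,1)$ and $\kappa\ge1$. In each case below there are $\eta>0$ and a scalar system, satisfying Assumption \ref{ass:main} with $\beta=3$, such that:
\begin{enumerate}
\item if $\theta/2+1/\kappa>1$: $m=1$, and a feedback achieving $(\theta\epsilon^\star,0)$ can neither have property 3 of Theorem \ref{thm:main} nor be $(\kappa,\eta)$-competitive.
\item if $\kappa<3/2$: $m=1$, and no feedback is $(\kappa,\eta)$-competitive.
\item for arbitrary $\kappa$: $m=2$, and no feedback is $(\kappa,\eta)$-competitive.
\end{enumerate}
\end{theorem}

The proof uses two examples with a parameter $\tau\in(0,1/10]$ and the common barrier function:
\begin{equation*}
h(x)=\begin{cases}x+4,&x\le-3,\\ (3-(x+2)^2)/2,&-3\le x\le-1,\\ -x,&x\ge-1.\end{cases}
\end{equation*}
Thus $S=[-4,0]$, $A=[-7,-4]\cup[0,3]$ and $L=1$. We specify $f$ and $g$ for $x\ge-1$, set $f=1$ and $g=0$ for $x\le-3$, and interpolate affinely. Every input gives $\dot h=1$ on $[-7,-4]$, so only $[0,3]$ matters. The \emph{ramp} from $u$ to $u'$ on $[a,b]$ is the feedback equal to $u$ for $y\le a$, equal to $u'$ for $y\ge b$, and affine in between.

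\noindent\textbf{Example 1:} Let $\U=[-1,1]$, $g(x)=\sat(2x-2)$ and:
\begin{equation*}
f(x)=\max\Big\{\frac{\tau-x}{2\tau},\,-\frac{|x-2|}{2\tau},\,-2\Big\}.
\end{equation*}
Near $0$ and near $2$ the dynamics are:
\begin{align}
\dot x&=\frac{\tau-x}{2\tau}-u, &&|x-\tau|\le2\tau, \label{eq:gate1}\\
\dot x&=-\frac{|x-2|}{2\tau}+u, &&|x-2|\le2\tau. \label{eq:gate2}
\end{align}
So $u=1$ gives $\dot h>0$ on $J_1=[0,3\tau]$, and $u=-1$ does so on $J_2=[2-2\tau,2+2\tau]$. On the rest of $[0,3]$ we have $f<-1$, and every input gives $\dot h>0$. Each conflict therefore meets both $J_1$ and $J_2$. As $\{0,2\}$ is a conflict, $1-3\tau<\epsilon^\star\le1$. By Corollary \ref{crl:known} and Lemma \ref{lem:feedback}:
\begin{enumerate}
\item[(a)] some feedback achieves $(1-3\tau,0)$;
\item[(b)] the constant input $-1$ achieves $(\delta,4\tau)$ for all $\delta$;
\item[(c)] the ramp from $1$ to $-1$ on $[4\tau,5\tau]$ achieves both $(\tau,0)$ and $(2-7\tau,4\tau)$.
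\end{enumerate}

Now let $\delta_1,\delta_2\ge3\tau$, $c_1\in[0,\tau]$ and $c_2\in[0,2)$. Suppose a controller makes $S_{c_1}$ forward invariant at error level $\delta_1$, and makes all trajectories from $S_\beta$ converge to $S_{c_2}$ at error level $\delta_2$. We claim that:
\begin{equation}
\delta_1+\delta_2<2+5\tau. \label{eq:sum}
\end{equation}
Suppose not, and let $u$ be the response to the constant estimate $y=\min\{\delta_1-3\tau,2\}$. The solution $p$ of \eqref{eq:gate1} with $p(0)=c_1$ stays in $[-\tau,3\tau]$ because $|u|\le1$. Hence $|p-y|\le\delta_1$, and invariance forces $p\le\tau$ for all time. Then $q=2+\tau-p$ stays in $[2,2+2\tau]$ and solves \eqref{eq:gate2} with the same input. Moreover:
\begin{equation*}
|q-y|\le\max\{2+5\tau-\delta_1,\,2\tau\}\le\delta_2.
\end{equation*}
So $q$ is a trajectory at error level $\delta_2$ that does not converge to $S_{c_2}$. This proves \eqref{eq:sum}. The argument applies to every causal controller and uses only invariance and convergence, so this trade-off is not an artifact of Definition \ref{def:achieve}.

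\noindent\textbf{Example 2:} Let $\U=\R^2$, and let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero. With $(x_1,x_2,x_3)=(\tau,6\tau,2)$ and $\phi(s)=\max\{0,1-|s|/\tau\}$, consider:
\begin{equation*}
\dot x=-1+\sum_{i=1}^3\phi(x-x_i)(2+e_i^\top u).
\end{equation*}
On $[x_i-\tau,x_i+\tau]$, both inputs $4e_j$ with $j\ne i$ give $\dot h=1$. On the rest of $[0,3]$ every input does. Since $\sum_i\dot h(x_i,u)=-3$ for all $u$, the set $\{x_1,x_2,x_3\}$ is a conflict. By Lemma \ref{lem:feedback}:
\begin{enumerate}
\item[(d)] the ramp from $4e_3$ to $4e_1$ on $[1,3/2]$ achieves $(1/4,0)$;
\item[(e)] the ramp from $4e_2$ to $4e_1$ on $[3\tau,4\tau]$ achieves $(\tau,0)$, and $(\delta,1)$ for all $\delta$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We take $\eta=\tau$ with $\tau$ small, and use Example 1 for the first two cases. By Lemma \ref{lem:feedback}, \eqref{eq:sum} applies to any feedback achieving $(\delta_1,c_1)$ and $(\delta_2,c_2)$.

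In the first case the feedback achieves $(\delta_1,0)$ with $\delta_1=\theta(1-3\tau)$. Suppose it has property 3, and let $\delta_2=2+5\tau-\delta_1$. As $\tau\to0$, the number $c_2=4\tau+\kappa\delta_2$ tends to $\kappa(2-\theta)<2$. By (b) the feedback achieves $(\delta_2,c_2)$, contradicting \eqref{eq:sum}. If instead it is competitive, then by (c) it achieves $((2-7\tau)/\kappa,5\tau)$. This contradicts \eqref{eq:sum} for small $\tau$, since $\theta+2/\kappa>2$.

In the second case, by (a) and (c), a competitive feedback achieves $((1-3\tau)/\kappa,\tau)$ and $((2-7\tau)/\kappa,5\tau)$. This contradicts \eqref{eq:sum} for small $\tau$, since $3/\kappa>2$.

In the third case we use Example 2 with $5\tau<1/(4\kappa)$. By (d) and (e), a competitive feedback achieves $(1/(4\kappa),\tau)$ and $(2,1+\tau)$. Using the first pair for $x_1,x_2$ and the second for $x_3$, we contradict Lemma \ref{lem:obstruction} at $y=x_1$.
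\end{proof}

\section{Comparison to R-CBFs} \label{sct:comparison}

By Remark \ref{rem:rcbf} and Corollary \ref{crl:known}, the threshold of \cite[Theorem~2]{rcbf} never exceeds $\epsilon^\star$. The next example shows that it can be smaller by an arbitrary factor, even after optimizing over $k$, $\rho$ and $\alpha$.

\noindent\textbf{Example 3:} For an even integer $N\ge4$, consider:
\begin{equation*}
\dot x=-x+\cos(\pi Nx)\,(u+N\sat(x)),
\end{equation*}
with $\U=\R$, $h(x)=1-x^2$ and any $\beta\in\R_{>0}$. The input $u=-N\sat(x)$ shows that $h$ is a CBF with $\alpha(s)=s$. The input $-N$ gives $\dot h>0$ for all $x\ge1$, the input $N$ does so for all $x\le-1$, and $\{-1,1\}$ is a conflict. Hence $\epsilon^\star=1$ for every $N$, and Theorem \ref{thm:main} provides any threshold below $1$.

Now let $k$ be any feedback satisfying \eqref{eq:rcbf}, and let $x'=1+1/N$. Evaluating \eqref{eq:rcbf} at $1$, $x'$ and $-1$ gives:
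\begin{gather*}
k(1)+N\le1-\varepsilon,\qquad k(x')+N\ge\varepsilon-x',\\
k(-1)-N\ge\varepsilon-1.
\end{gather*}
If $\epsilon_1\ge1/N$, then \eqref{eq:cert} yields $2\varepsilon-1-x'\le k(x')-k(1)\le\varepsilon$, so $\varepsilon\le3$. Crossing $[-1,1]$ in steps of length at most $\epsilon_1$, we obtain:
\begin{equation*}
2N-2\le k(-1)-k(1)\le3\Big(\frac2{\epsilon_1}+1\Big).
\end{equation*}
In all cases, the R-CBF threshold satisfies $\epsilon_1\le6/(2N-5)$, which tends to zero as $N$ grows.

For the minimum norm R-CBF filter the loss is not confined to the analysis. At $y=1+1/(2N)$ we have $L_gh(y)=0$, so the constraint does not involve $u$, and the filter returns $u=0$. This is so for all choices of $\rho$ and $\alpha$ that make it feasible, and also for the adaptive gains of \cite{adaptive}. With $\hat x\equiv y$ and $x(0)=1$ we get $\dot x(0)=N-1>0$. An error of $1/(2N)$ thus drives the state out of $S$.

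\noindent\textbf{Example 4:} Consider the system studied in \cite{rcbf,duality}:
\begin{equation*}
\dot x=x(x^2-1.05^2)+(1-x^2)u,
\end{equation*}
with $\U=\R$, $h(x)=1-x^2$ and $\beta=\infty$. At $x=\pm1$ every input gives $\dot h>0$. For $x>1$, we have $\dot h(x,u)>0$ exactly when $u>\ell(x)$, and $\dot h(-x,u)>0$ exactly when $u<-\ell(x)$, where:
\begin{equation*}
\ell(x)=x-\frac{1.05^2-1}{2}\Big(\frac1{x-1}+\frac1{x+1}\Big).
\end{equation*}
The conflicts are therefore the pairs $\{x,-x'\}$ with $x,x'>1$ and $\ell(x)+\ell(x')\ge0$. The function $\ell$ is increasing and concave, and vanishes at $1.05$. So every conflict has radius $R=(x+x')/2\ge1.05$, and its smallest violation is at most $R^2-1$. The pairs $\{R,-R\}$ attain these bounds, giving:
\begin{equation*}
\epsilon^\star=1.05,\qquad \xi^\star(\delta)=\delta^2-1\quad\text{for }\delta>1.05.
\end{equation*}
For any $\theta\in(0,1)$, Theorem \ref{thm:main} with $\kappa=2$ yields one smooth feedback under which $S$ is globally asymptotically stable for $\delta\le1.05\,\theta$. For every larger $\delta$, the same holds for the set $\{x:|x|\le(2+1/\theta)\delta\}$.

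\section{Conclusion}

For convex input sets and barrier functions with compact superlevel sets, we characterized the guarantees of barrier type that a feedback can offer under state uncertainty. One smooth feedback approaches the optimal error threshold and, within the operating region, stays close to the optimal inflation at all error levels, with a trade-off given sharply by \eqref{eq:tradeoff}. Computing such feedbacks efficiently in high dimension, and competing with controllers that allow the violation to overshoot, are questions we leave open.

\end{document}
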